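# One Open-Minded Investor Makes Convergence Undecidable in Fuzzy Opinion Networks with Local Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the convergence theorems for Wang's bounded confidence fuzzy opinion network can be extended. Wang proved that, with the local reference scheme and a threshold common to all investors, the opinions become constant in finite time. We show that one exception to the common threshold makes convergence undecidable. Fix any uncertainty gain $b>0$ and any thresholds $0<d<d'\le 1$, however close, and give threshold $d$ to one investor and $d'$ to all the others. We construct a finite market of this kind for which no algorithm can tell, from the rational initial expected price of that investor, whether the opinions converge. The time needed by the convergent runs has no computable bound. For $d'<1$ both statements also hold for convergence in finite time, and the case $d'=1$ describes one ordinary investor among manipulators. For sufficiently small trading strengths, convergence of the mean log price is undecidable as well. These markets are large and exactly tuned, but we also prove that permanent oscillation occurs on open sets of initial data, and that with manipulators it needs only three investors.

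## I. Introduction

Investors revise their expectations by talking to people whose views resemble their own. Does such a conversation ever end, and can we tell in advance how long it will last?

Wang [12], building on the fuzzy opinion networks of Wang and Mendel [13], gave a model in which these questions are precise. In his *bounded confidence fuzzy opinion network* (BCFON), each investor has an expected price and an uncertainty, and averages both over the investors whose opinions are close enough to his own. Under the Local Reference scheme, his uncertainty also grows in proportion to the distance he moves. Using a theorem of Lorenz [9], Wang proved convergence in finite time when all investors have the same threshold of closeness [12, Theorem 2]. He deduced that the mean log price converges under a stability condition [12, Theorem 5(a)]. For markets with manipulators, who never revise their expected prices, he proved convergence under the Real Price Reference scheme [12, Theorem 6] and treated Local Reference by simulation.

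More is known about the underlying model of Hegselmann and Krause [6], which has no uncertainty variable. Chazelle and C. Wang [2] proved that it still converges when any number of closed-minded agents, the analogue of manipulators, are added. For general unequal confidence bounds, Etesami and Touri [4] recently found a periodic orbit. Hegarty, Ognissanti and Wedin [5] found one for unequal influence bounds, and Proskurnikov and Zabarianska [11] studied cycles of arbitrary period in the multidimensional model. Chazelle [1] showed that averaging systems can simulate Turing machines when the designer may choose the weights and the communication rule.

Our goal is to show that in the BCFON, where the weights and the rule are given, the smallest departure from a common threshold already allows universal computation. One investor with a lower threshold suffices, for every value of the gain and of the two thresholds. By Wang's theorem this number cannot be reduced. The result includes markets with manipulators, in contrast with [2]. Wang's convergence theorems for Local Reference therefore cannot be extended to these markets even in the form of an algorithmic criterion.

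The difficulty is that only one investor moves during the computation. His state has two coordinates, and each affine piece of his update is a contraction, whereas the classical simulation by planar piecewise affine maps [7] needs expansion to read its memory. We show that the Local Reference term turns the ratio of two vanishing deviations into a counter, and that the size of one deviation is a clock which can be copied into this counter. The exponents of 5 and 7 in the clock reading then serve as the registers of a two-counter machine.

Several ingredients have precedents. Motionless agents steer moving ones in [5]. Information is kept in the direction of a vanishing vector in [8] and [1]. Storing counters as prime exponents goes back to Minsky [10] and Conway [3].

Section II recalls the model. Section III shows how motionless investors can steer a single moving one, and constructs oscillations. Section IV builds the simulation, and Section V draws the consequences for convergence times and prices. Section VI contains closing remarks. All lemmas and theorems are proved in the Appendix.

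## II. The Basics of the Model

Investor $i\in\{1,\dots,n\}$ has an expected price $\bar p_{i,t}>0$, an uncertainty $\sigma_{i,t}>0$ and a threshold $d_i$. We say that he *hears* the investors in

$$N_i(t)=\Big\{j:\ \exp\Big(-\frac{(\bar p_{i,t}-\bar p_{j,t})^2}{(\sigma_{i,t}+\sigma_{j,t})^2}\Big)\ge d_i\Big\}.\tag{1}$$

The BCFON with Local Reference and gain $b>0$ evolves by

$$\bar p_{i,t+1}=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}\bar p_{j,t},\qquad 
\sigma_{i,t+1}=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}\sigma_{j,t}+b\,|\bar p_{i,t+1}-\bar p_{i,t}|.\tag{2}$$

Starting from a given $p_0>0$, the stock price follows

$$\ln p_{t+1}=\ln p_t+\sum_{i=1}^n\frac{a_i(\ln\bar p_{i,t}-\ln p_t)}{\sigma_{i,t}}+\varepsilon_t,\tag{3}$$

with strengths $a_i>0$ and i.i.d. centered Gaussian noise $\varepsilon_t$. These are equations (39)–(43) of [12]. By (2), the expected prices stay in the convex hull of their initial values, and the smallest uncertainty never decreases.

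**Definition 1:** A run *converges* if every $\bar p_{i,t}$ and $\sigma_{i,t}$ has a finite limit. It *freezes* if they are all constant from some time on, and the first such time is its *freezing time*. ∎

In this language, [12, Theorem 2] says that if all the $d_i$ equal one number in $(0,1)$, then every run freezes.

**Definition 2:** For $0<d<d'\le1$, a *$(d,d')$-market* is a network (1)–(2) with $d_1=d$ and $d_i=d'$ for all $i\ge2$. When $d'=1$, the investors $i\ge2$ are the *manipulators* of [12]. ∎

For such a market put

$$\kappa=\sqrt{\ln(1/d)},\qquad \theta=\frac{\sqrt{\ln(1/d')}}{\kappa}\in[0,1),\qquad \beta=b\kappa .$$

The *state* of investor $i$ consists of his *center* $x_i=\bar p_i-P$ and his *radius* $r_i=\kappa\sigma_i$. The equations are invariant under translation, so we may choose the integer $P$ last, large enough to make all expected prices positive. States obey (2) with $\beta$ in place of $b$, and distances between states are taken in the maximum norm.

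Call $[x_i-r_i,\,x_i+r_i]$ the *interval* of investor $i$, and $[x_i-\theta r_i,\,x_i+\theta r_i]$ his *core*. By (1), investor 1 hears $j$ exactly when their intervals meet. An investor $i\ge2$ hears $j$ exactly when their cores meet.

## III. Markets That Oscillate Forever

We surround investor 1 with investors, called *anchors*, whose intervals can reach his interval but whose cores stay apart. Given $\tau_1<\dots<\tau_J$ and $\tau_{J+1}=\infty$, we say that the state $(x,r)$ is at *level* $h$ if both $r+x$ and $r-x$ lie in $[\tau_h,\tau_{h+1})$. The first lemma lets us prescribe one transition and the number of neighbors at each level.

**Lemma 1:** Let $\beta>0$, $\theta\in[0,1)$ and rational *weights* $0<m_1<\dots<m_J$ be given. There are $\zeta>0$ and $K_0$ with the following property. Take any $K\ge K_0$ for which all $D_h=Km_h$ are integers, any $\tau_1<\dots<\tau_J$ within $\zeta$ of 1, and any *sources* $S_h$ and *targets* $S_h'$ within $\zeta$ of $(0,1)$. Then $D_1\ge2$, and there are $D_J-1$ anchors such that the following holds whenever investor 1 is within $\zeta$ of $(0,1)$.

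(a) Any two investors have disjoint cores unless they are identical anchors. In particular, no anchor changes.

(b) At level $h$, investor 1 has $D_h$ neighbors, himself included. His next state is $f_h(x,r)=(x',r')$, where

$$x'=\frac{x+A_h}{D_h},\qquad r'=\frac{r+B_h}{D_h}+\beta|x'-x|,\tag{4}$$

and the constants $A_h,B_h$ are such that $f_h(S_h)=S_h'$. ∎

A first consequence is that every periodic pattern occurs at a small enough amplitude, and survives perturbation.

**Theorem 1:** Let $b>0$, $0<d<d'\le1$ and $y_0,\dots,y_{J-1}\in[-1,1]$. There are $P,\delta>0$ and a run of a $(d,d')$-market with

$$\bar p_{1,t}=P+\delta\,y_{t\bmod J}\qquad\text{for all }t\ge0 .$$

For every $\gamma>0$, all sufficiently small changes of the $2n$ initial values keep $\bar p_{1,t}$ within $\gamma$ of this sequence forever. ∎

Lemma 1 uses many anchors. With manipulators, oscillation occurs in a much smaller market.

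**Example 1** (Three investors): Let $d'=1$, let $b>0$ and $d\in(0,1)$ be arbitrary, and put $g=\min(\beta,1)/12$. Two manipulators have the intervals $[0,2]$ and $[-3g,-2g]$, and investor 1 starts with $[-1,2]$. Write $x$ for his center and $L$ for his left endpoint. The updates below preserve $0<x<1$ and $L\le0$. Hence he always hears the first manipulator, and neither manipulator hears him.

He hears the second manipulator exactly when $L\le-2g$, as he does initially. In that case

$$x'=\frac{x+1-5g/2}{3}<\frac23,\qquad L'=\frac{L-3g}{3}-\beta|x'-x| .$$

This cannot continue forever, since $L$ would tend to $-3g/2$. At the first step without the second manipulator we have $x'=(x+1)/2>x+1/6$ and

$$L'=L/2-\beta(x'-x)<-\beta/6\le-2g .$$

The uncertainty created by the jump restores the contact, so the argument repeats. The expected price therefore jumps by more than $1/6$ infinitely often.

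Three investors are the fewest possible, because with two investors both expected prices are monotone. ∎

## IV. Markets That Compute

We now follow a small deviation from the sources of Lemma 1.

**Lemma 2:** Suppose that the center of $S_h'$ minus the center of $S_h$ is $e\delta$, where $e=\pm1$ and $\delta>0$. If $0<\xi<\delta$, then $f_h(S_h+(\xi,\eta))=S_h'+(\xi',\eta')$, where

$$\xi'=\frac{\xi}{D_h},\qquad \frac{\eta'}{\beta\xi'}=\frac{\eta}{\beta\xi}-e\,(D_h-1).\tag{5}$$

∎

Thus $z=\eta/(\beta\xi)$ is a counter which falls when the investor moves right and rises when he moves left. Its sign can be tested by placing a source exactly on the boundary between two levels. Meanwhile $1/\xi$ records the product of all past neighbor counts. Raising the radius of a target by a small constant adds a multiple of $1/\xi$ to the counter. This suggests the following model of computation.

**Definition 3:** A *clocked program* has finitely many instructions, one of which is initial. It acts on an integer counter $c$ and an integer clock $T$. Each instruction has a *lower branch*, taken if $c\le0$, and an *upper branch*, taken if $c>0$. A branch consists of two integers $u,v$ and a destination, which is an instruction or "halt". When the program is run with *base* $G$, the branch performs

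$$(c,T)\longmapsto(c+u+vG^T,\ T+1)\tag{6}$$

and passes control to its destination. ∎

A *two-counter machine* is a finite list of lines acting on two nonnegative integers. A line either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome. A jump may lead to "halt". On *input* $k$ the counters start at $(k,0)$. We use Minsky's theorem that there is such a machine for which the set of inputs leading to a halt is undecidable [10, Chapter 14].

**Lemma 3:** Put $Q=35^2$. For every two-counter machine $\mathcal M$ there is a clocked program, with $0\le v\le210$ in every branch, that has the following property. Let $G>1$ be any integer with $G\equiv1+Q\pmod{Q^2}$, and let $k\ge0$. Started with $c=0$ and $T=35\cdot5^k$, the program halts if and only if $\mathcal M$ halts on input $k$. It executes at least one instruction per step of $\mathcal M$. ∎

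The market will carry out a branch in sixteen steps, moving alternately right and left. By (5), the sixteen weights must have a prescribed product and a prescribed alternating sum. All weights must also be different, since each level has its own number of neighbors.

**Lemma 4:** Take a clocked program, together with one extra *entry branch* that has $u=-1/2$ and $v=0$. Each branch can be given positive rational weights $m^{(1)},\dots,m^{(16)}$, with denominators prime to 35, such that

$$\prod_{j=1}^{16}m^{(j)}=1,\qquad \sum_{j=1}^{16}(-1)^jm^{(j)}=u.\tag{7}$$

Moreover, all the weights of all the branches are distinct. For each instruction, the first weight of its upper branch is the immediate successor, in increasing order, of the first weight of its lower branch. ∎

The last lemma will stop the market in finite time once the program halts.

**Lemma 5:** Let $d'<1$. Consider a $(d,d')$-market made up of a *block* of $W$ identical investors and $n_0$ others, including investor 1. Suppose that at some time all centers lie in an interval of length $\Omega$, all radii are at least $r_0>0$, the block has the largest center, and investor 1 hears the block. If $W\ge4n_0^2\Omega/(\theta r_0)$, then the run freezes. ∎

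Together these lemmas give the main result.

**Theorem 2:** Let $b>0$ and $0<d<d'\le1$, and let $\mathcal M$ be a two-counter machine. There are positive rationals $P,\delta,\alpha$, an integer $G>1$, and a $(d,d')$-market with all initial values fixed except $\bar p_{1,0}$, such that for every $k\ge0$ the run with

$$\bar p_{1,0}=P+\alpha\,G^{\,1-35\cdot5^k}\tag{8}$$

behaves as follows.

(a) If $\mathcal M$ does not halt on input $k$, then no investor other than investor 1 ever changes, while $\bar p_{1,2t}\to P$ and $\bar p_{1,2t+1}\to P+\delta$.

(b) If $\mathcal M$ halts on input $k$ after $s$ steps, then $\bar p_{1,t}$ moves by more than $\delta/2$ in each of the first $s$ steps, and the run converges. If moreover $d'<1$, the run freezes. ∎

## V. Consequences for Convergence Times and Stock Prices

Applying Theorem 2 to Minsky's machine gives the following lower bounds.

**Theorem 3:** For every $b>0$ and $0<d<d'\le1$ there are $\delta>0$ and a $(d,d')$-market, with all initial values fixed except the positive rational input $\bar p_{1,0}$, such that:

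(a) No algorithm decides whether the run converges. If $d'<1$, no algorithm decides whether it freezes.

(b) No computable function of the input bounds, on all convergent runs, the last time at which $\bar p_{1,t}$ moves by more than $\delta/2$. If $d'<1$, no computable function of the input bounds the freezing time of all runs that freeze.

(c) For any fixed $p_0>0$ and strengths $a_i>0$ with $\sum_ia_i<2\min_i\sigma_{i,0}$, no algorithm decides whether $E\{\ln p_t\}$ converges. ∎

The condition in (c) ensures that the stability condition $0<\sum_i a_i/\sigma_{i,t}<2$ of [12, Theorem 5(a)] holds at all times. The failure of convergence thus comes from the opinions alone.

The construction also has a consequence outside the BCFON. Take $\beta=1$ and $\theta=0$, so that all data are rational in the coordinates $(x,r)$. Apply $f_h$ at level $h$ and a constant map elsewhere. Each affine piece of this map contracts the norm $4|x|+|r|$ by a factor of at most $3/4$. Hence there is a rational piecewise affine contraction of the plane for which it is undecidable whether the orbit of a given rational point converges.

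## VI. Concluding Remarks

With Local Reference and a common threshold in $(0,1)$, every conversation among investors ends in finite time. If one investor may be slightly more open-minded than the rest, the question whether it ends is at least as hard as the halting problem. The counter behind this result is driven by the Local Reference term itself, which makes an investor less certain whenever he changes his mind.

The number of investors in Theorem 2 is very large and depends on $b$, $d$, $d'$ and $\mathcal M$. The simulation also needs exact initial data, so it limits what can be proved about all markets and says nothing about typical ones. Oscillation itself needs neither exact data (Theorem 1) nor, with manipulators, many investors (Example 1). We leave open the smallest size of an undecidable market, and the worst-case freezing time under a common threshold.

## Appendix

**Proof of Lemma 1:** Fix an integer $\Lambda>(1+\theta)/(1-\theta)$ and put $D_0=1$. Implied constants depend only on $\beta$, $\Lambda$ and the weights.

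The anchors form $J$ shells. Shell $h$ has $n_h^+$ right anchors with left endpoint $\tau_h$, and $n_h^-$ left anchors with right endpoint $-\tau_h$, where

$$n_h^++n_h^-=D_h-D_{h-1},\qquad |n_h^+-n_h^-|\le1 .$$

At level $h$, investor 1 hears exactly himself and shells $1,\dots,h$. So he has $D_h$ neighbors, and his update has the form (4).

Write $S_h=(X,\rho)$ and $S'_h=(X',\rho')$. The equation $f_h(S_h)=S_h'$ says that the average of $S_h$ and the anchors of these shells is $(X',\rho'-\beta|X'-X|)$. Equivalently, the right endpoints of these anchors sum to $E_h^+$ and their left endpoints sum to $-E_h^-$, where

$$E_h^\pm=D_h\big(\rho'-\beta|X'-X|\pm X'\big)-(\rho\pm X)=D_h-1+O(K\zeta).$$

Put $E_0^\pm=0$, and let $\lambda_h^\pm$ be the mean radii of the two sides of shell $h$. The conditions for all $h$ become

$$2n_h^\pm\lambda_h^\pm+(n_h^\pm-n_h^\mp)\tau_h=E_h^\pm-E_{h-1}^\pm .\tag{A1}$$

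Since $D_h-D_{h-1}$ is at least a constant multiple of $K$, equation (A1) gives $\lambda_h^\pm=1+O(\zeta+1/K)$.

On each side of shell $h$, call $\lfloor n_h^\pm/(\Lambda^h+1)\rfloor$ of the anchors long, and give the others radius $\Lambda^{-h}$. Give the long anchors the common radius that makes the mean equal to $\lambda_h^\pm$. Because

$$\frac{1}{\Lambda^h+1}\,\Lambda^h+\frac{\Lambda^h}{\Lambda^h+1}\,\Lambda^{-h}=1,$$

this radius is $\Lambda^h+O(\zeta+1/K)$. In particular it is positive, which proves (b).

In the limit $\zeta\to0$, $K\to\infty$, the cores of the groups of identical right anchors become

$$[\,1+(1-\theta)\Lambda^j,\ 1+(1+\theta)\Lambda^j\,],\qquad j=\pm1,\dots,\pm J .$$

The cores of the left anchors become their mirror images, and the core of investor 1 becomes $[-\theta,\theta]$. These finitely many closed sets are pairwise disjoint by the choice of $\Lambda$. They remain so for small $\zeta$ and large $K$, which proves (a). ∎

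**Proof of Theorem 1:** Apply Lemma 1 with $m_h=h$, $\tau_h=1+4h\delta$, $S_h=(\delta y_{h-1},\tau_h+2\delta)$ and $S_h'=S_{h+1}$. Here $S_{J+1}=S_1$, and $(4J+4)\delta<\zeta$. Each $S_h$ lies in the interior of level $h$, so the run starting at $S_1$ has the required form.

Now perturb each initial state by at most $\omega$. As long as all states stay within a small fixed distance of the unperturbed ones, investor 1 has the same neighbors as before, and each anchor hears only members of its own formerly identical group.

If $\theta>0$, the members of a group all hear one another, and they are identical and constant after two steps. If $\theta=0$, only members with equal centers hear one another, and they merely average their radii. In both cases the anchors stay within $C\omega$ of their unperturbed states, for a constant $C$. The deviation $(\xi,\eta)$ of investor 1 therefore satisfies

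$$|\xi'|\le|\xi|/2+C\omega,\qquad |\eta'|\le|\eta|/2+C\omega+\beta(|\xi|+|\xi'|).$$

For small $\omega$, induction shows that it is $O(\omega)$ uniformly in time. ∎

**Proof of Lemma 2:** By (4), $\xi'=\xi/D_h$. The center moves by $e\delta-\xi(1-1/D_h)$, whose absolute value is $\delta-e\xi(1-1/D_h)$. Hence

$$\eta'=\eta/D_h-e\beta\xi\,(1-1/D_h).\tag{A2}$$

Dividing by $\beta\xi'$ gives (5). ∎

**Proof of Lemma 3:** For $\ell\in\{5,7\}$, let $\operatorname{ord}_\ell$ denote the exponent of $\ell$ in a rational number. Put $F(T)=(G^T-1)/Q$, an integer with $F(T)\ge T$. We first prove a standard lifting-the-exponent estimate:

$$\operatorname{ord}_\ell\,(F(T)-T)\ge\operatorname{ord}_\ell T+2 .\tag{A3}$$

Expand $G^T-1=\sum_{j\ge1}\binom Tj(G-1)^j$. The term $j=1$ is $TQ$ plus a multiple of $TQ^2$. Since $\binom Tj=\frac Tj\binom{T-1}{j-1}$, each term with $j\ge2$ has order at least

$$\operatorname{ord}_\ell T-\operatorname{ord}_\ell j+2j\ \ge\ \operatorname{ord}_\ell T+4 .$$

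Division by $Q$ gives (A3).

We represent the counters of $\mathcal M$ by $\operatorname{ord}_5T$ and $\operatorname{ord}_7T$. Initially they are $(k+1,1)$, so we first prefix $\mathcal M$ with one decrement of each counter. For a step of $\mathcal M$ on the counter belonging to $\ell$, choose

- $\mu=\ell$ for an increment;
- $\mu=(\ell+1)/\ell$ for a test that finds the counter positive;
- $\mu=2$ for a test that finds it zero.

In each case $\mu T$ has the desired new exponents of 5 and 7.

Put $\Delta=(\mu-1)F(T)$. This is an integer, since in the second case $\ell$ divides $T$ and hence $F(T)$. Also $\Delta\ge5$, since $T\ge35$ and $\mu-1\ge1/7$. Now

$$T+\Delta=\mu T+(\mu-1)(F(T)-T).$$

For each $\mu\in\{5,7,6/5,8/7,2\}$ and for both primes, $\operatorname{ord}(\mu-1)+2>\operatorname{ord}\mu$. By (A3), $T+\Delta$ therefore has the same exponents of 5 and 7 as $\mu T$. To simulate the step, it suffices to spend exactly $\Delta$ instructions.

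For each line of $\mathcal M$ and each residue of $T$ modulo 35, we use one *load* instruction. For each destination of $\mathcal M$ and each residue, we use one *wait* instruction. Every branch advances the recorded residue by one, and the initial residue is 0 for all $k$.

A load instruction is entered with $c=0$. Its line and residue determine $\mu$ and the next destination of $\mathcal M$. Both of its branches have

$$v=35(\mu-1),\qquad u=-v-2\cdot35^3,$$

and lead to the wait instruction for that destination. The counter becomes

$$v(G^T-1)-2\cdot35^3=35^3(\Delta-2).$$

The upper branch of a wait instruction has $u=-35^3$ and $v=0$, and keeps waiting. The lower branch has $u=v=0$, and leads to the next load instruction or to "halt".

The step thus uses $1+(\Delta-2)+1=\Delta$ instructions and ends with $c=0$. The program does not depend on $G$, and every $v$ is an integer between 0 and 210. ∎

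**Proof of Lemma 4:** For each branch we choose $w_1,w_2$ and set

$$w_3=w_1-w_2-u/2,\qquad w_4=1/(24w_1w_2w_3).$$

The sixteen weights, in order, are

$$w_1,2w_1,3w_1,4w_1,\quad 4w_2,3w_2,2w_2,w_2,\quad 4w_3,3w_3,2w_3,w_3,\quad w_4,2w_4,4w_4,3w_4 .$$

Their product is $(24w_1w_2w_3w_4)^4=1$, and their alternating sum is $2w_1-2w_2-2w_3=u$. This gives (7).

Let $H$ be large. Give the branches disjoint open subintervals of $(H,H+1)$, placing the upper branch of each instruction directly after its lower branch. Choose $w_1$ in the subinterval of its branch, and $w_2\in(0.4H,\,0.4H+1)$. Then $w_3=0.6H+O(1)$ and $0<w_4<1$. So all weights are positive, and only the first weights lie in $(H,H+1)$. This gives the statement on successors.

As functions of all the free parameters, the weights are pairwise different rational functions. They are therefore distinct on an open dense set of choices.

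Finally, for each branch there are residues of $w_1,w_2$ modulo 35 for which $w_1,w_2,w_3$ are nonzero modulo both 5 and 7. Indeed, take $w_1\equiv1$, so that $w_2$ has only to avoid at most two residues for each prime. The dyadic rationals with a given residue modulo 35 are dense in $\mathbb R$, so we can choose $w_1,w_2$ among them. Then all denominators, including that of $w_4$, are prime to 35. ∎

**Proof of Lemma 5:** The bounds $\Omega$ and $r_0$ persist, and the members of the block remain identical. Let $y(t)$ be their center, and put

$$\gamma=\theta r_0,\qquad \omega=n_0\Omega/W\le\gamma/(4n_0).$$

Any two investors whose centers differ by at most $2\gamma$ hear each other.

Let $C(t)$ be the set of investors who hear the block, including its members. Every investor in $C(t)$ moves to within $\omega$ of $y(t)$. He is then within $2\omega$ of $y(t+1)$, and so belongs to $C(t+1)$. Thus $C(t)$ is eventually a constant set $C$, which contains investor 1.

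We claim that every center is always at most $y(t)+2\omega$. This holds at the start, and at time $t+1$ it holds for all members of $C(t)$. If it holds at time $t$ and $i\notin C(t)$, then $x_i(t)<y(t)-2\gamma$ and $i$ has at most $n_0$ neighbors. Hence

$$x_i(t+1)\le y(t)+2\omega-2\gamma/n_0\le y(t+1)+2\omega ,$$

which proves the claim.

For large $t$, the centers in $C$ are within $2\omega$ of one another, so the members of $C$ all hear one another. Let $\bar x(t)$ be their mean center. By the claim, every center outside $C$ is below $y(t)-2\gamma\le\bar x(t)-\gamma$. Each member of $C$ therefore moves to a center at most $\bar x(t)$, and at most $\bar x(t)-\gamma/n$ if he hears an outsider.

So $\bar x(t)$ is nonincreasing, and it falls by at least $\gamma/n^2$ whenever a member hears an outsider. Since it is bounded, this happens only finitely often.

Afterwards no outsider hears a member either. Outsiders have threshold $d'$, so everyone they hear also hears them. The members of $C$ then become identical and constant within two steps. The outsiders form a separate network with common threshold $d'\in(0,1)$, which freezes by [12, Theorem 2]. ∎

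**Proof of Theorem 2:** *The constants.* Take the program of Lemma 3, and let the entry branch lead to its initial instruction. Take the weights of Lemma 4, add one integer weight larger than all of them, and sort them as $m_1<\dots<m_J$. Let $\zeta$ and $K_0$ be given by Lemma 1.

The denominators of the weights are prime to 35. By the Chinese remainder theorem, there is a common multiple $K>\max(K_0,2/\beta)$ of them with $K\equiv1+536Q\pmod{Q^2}$. Put $G=K^{16}$. Since $16\cdot536=7Q+1$, we have $G\equiv1+Q\pmod{Q^2}$, as Lemma 3 requires.

Choose positive rationals $\delta,\alpha$ with

$$(4J+4)\delta<\zeta,\qquad (1+422\beta)\alpha<\delta/2,$$

and put $\tau_h=1+4h\delta$.

*The sources and targets.* If $m_h$ is the $j$-th weight of a branch, let $S_h=(X,\tau_h+2\delta)$, where $X=0$ for odd $j$ and $X=\delta$ for even $j$. There is one exception. The first weights of the lower and upper branches of an instruction $q$ belong to consecutive levels $h$ and $h+1$, and both levels receive the source

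$$S(q)=(0,\tau_{h+1}).$$

For the top level put $S(\mathrm{halt})=S_J=S_J'=(0,\tau_J+2\delta)$.

For $j<16$, the target of the $j$-th level of a branch is the source of its next level. If the branch has destination $q'$, the target of its last level is

$$S(q')+(0,\ \beta\alpha vK/G).\tag{A4}$$

Lemma 1 now supplies the anchors, which do not depend on $k$. Investor 1 starts at the first source of the entry branch plus $(\alpha G^{1-35\cdot5^k},0)$, in agreement with (8).

*The deviations stay small.* Let $(\xi,\eta)$ be his deviation from the current source. Suppose that he is at a level with this source. By (A2) and (A4), the deviation from the next source satisfies $0<\xi'<\xi$ and $|\eta'|\le|\eta|/2+\beta\xi+210\beta\alpha$. Such a step therefore preserves the bounds

$$0<\xi\le\alpha,\qquad|\eta|\le422\beta\alpha,\tag{A5}$$

which hold initially. They imply $\xi+|\eta|<\delta/2$. So investor 1 stays within $\zeta$ of $(0,1)$, and near a source $(X,\tau_h+2\delta)$ he is at level $h$. Once he has begun a branch, he follows all sixteen of its steps, moving by more than $\delta/2$ each time.

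*The effect of a branch.* Odd steps move right and even steps move left. By Lemma 2 and (7), the sixteen steps divide $\xi$ by $K^{16}=G$. Apart from the shift in (A4), they increase $z=\eta/(\beta\xi)$ by

$$\sum_{j=1}^{16}(-1)^j(Km^{(j)}-1)=Ku .$$

If the branch began with $\xi=\alpha G^{-T}$, the shift adds a further

$$\frac{\beta\alpha vK/G}{\beta\alpha G^{-T-1}}=KvG^T.$$

Thus, under the encoding

$$\xi=\alpha G^{-T},\qquad z=K(c-\tfrac12),\tag{A6}$$

the branch performs exactly (6). The initial state encodes $c=1/2$ and $T=35\cdot5^k-1$. After the entry branch we have $c=0$ and $T=35\cdot5^k$, and from then on $c$ is an integer.

*The choice of branch.* Suppose that investor 1 is at $S(q)+(\xi,\eta)$, where $S(q)=(0,\tau_{h+1})$. By (A6), $|\eta|\ge\beta K\xi/2>\xi$. Hence both numbers

$$r\pm x-\tau_{h+1}=\eta\pm\xi$$

have the sign of $c-1/2$, and both are smaller than $\delta$ in absolute value. He is at level $h+1$ if $c>0$ and at level $h$ if $c\le0$, so he begins the correct branch.

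By induction, the market follows the program until it halts. If it never halts, then $\xi\to0$ while the center of the source alternates between $0$ and $\delta$. Together with Lemma 3, this gives (a) and the first assertion of (b).

*The end of a halting run.* When the program halts, investor 1 reaches level $J$ for the first time. Suppose first that $d'=1$. From then on

$$\xi'=\xi/D_J,\qquad \eta'=\eta/D_J+\beta\xi(1-1/D_J).$$

The bounds (A5) persist and the deviation tends to zero, so the run converges.

If $d'<1$, add to the market a block of $W$ identical investors with left endpoint $\tau_J$. Make their radius so large that their core lies to the right of all the other intervals considered above. Before the program halts we have $x_1+r_1<\tau_J$, so the block neither hears nor is heard by anyone else. The simulation, and hence (a), is unaffected.

When the program halts, investor 1 hears the block. The spread of the centers and the smallest radius have bounds that do not depend on $k$ or $W$. For $W$ large enough, Lemma 5 shows that the run freezes. ∎

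**Proof of Theorem 3:** Apply Theorem 2 to a machine whose halting set is undecidable. The input (8) is a rational number computable from $k$, so (a) follows at once. Either bound in (b) would give a computable bound on the running time of $\mathcal M$ on its halting inputs, and so would decide the halting set.

For (c), put $Y_t=E\{\ln p_t\}$. The opinions are deterministic, so (3) gives

$$Y_{t+1}=Y_t+\sum_i\frac{a_i(\ln\bar p_{i,t}-Y_t)}{\sigma_{i,t}} .\tag{A7}$$

If $\mathcal M$ halts, this is an affine recursion with convergent coefficients. The limiting coefficient of $Y_t$ is $1-\sum_ia_i/\sigma_{i,\infty}$. It lies in $(-1,1)$ because the smallest uncertainty never decreases. Hence $Y_t$ converges.

Suppose that $\mathcal M$ does not halt and that $Y_t\to Y$. All investors other than the first are constant, so (A7) shows that $(\ln\bar p_{1,t}-Y_t)/\sigma_{1,t}$ converges. Along even times the numerator tends to $\ln P-Y$. The bounded sequence $\sigma_{1,t}$ does not converge along even times, since by (A5) the radii at the third and fifth steps of every branch differ by more than $3\delta$. Therefore $Y=\ln P$.

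The same argument along odd times, using the second and fourth steps, gives $Y=\ln(P+\delta)$. This is a contradiction. Thus $Y_t$ converges exactly when $\mathcal M$ halts. ∎

## References

[1] Chazelle, B., "Diffusive influence systems," *SIAM Journal on Computing* 44: 1403-1442, 2015. See also arXiv:1204.3946.

[2] Chazelle, B. and C. Wang, "Inertial Hegselmann-Krause systems," *IEEE Trans. on Automatic Control* 62(8): 3905-3913, 2017.

[3] Conway, J.H., "Unpredictable iterations," *Proc. 1972 Number Theory Conference*, University of Colorado: 49-52, 1972.

[4] Etesami, S.R. and B. Touri, "Heterogeneous Hegselmann-Krause dynamics need not converge," arXiv:2610.20783, 2026.

[5] Hegarty, P., D. Ognissanti and E. Wedin, "Non-convergence in heterogeneous Hegselmann-Krause dynamics: The bounded influence model," arXiv:2610.37246, 2026.

[6] Hegselmann, R. and U. Krause, "Opinion dynamics and bounded confidence: Models, analysis, and simulation," *Journal of Artificial Societies and Social Simulation* 5(3), 2002.

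[7] Koiran, P., M. Cosnard and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science* 132: 113-128, 1994.

[8] Kruglikov, B. and M. Rypdal, "A piece-wise affine contracting map with positive entropy," *Discrete and Continuous Dynamical Systems* 16(2): 393-394, 2006.

[9] Lorenz, J., "A stabilization theorem for dynamics of continuous opinions," *Physica A* 355: 217-223, 2005.

[10] Minsky, M.L., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[11] Proskurnikov, A.V. and I. Zabarianska, "Cycles of arbitrary period in multidimensional heterogeneous Hegselmann-Krause dynamics," arXiv:2611.21656, 2026.

[12] Wang, L.X., "Modeling stock price dynamics with fuzzy opinion networks," arXiv:1602.06213, 2016.

[13] Wang, L.X. and J.M. Mendel, "Fuzzy opinion networks: A mathematical framework for the evolution of opinions and their uncertainties across social networks," *IEEE Trans. on Fuzzy Systems* 24(4): 880-905, 2016.
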